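# The Efficiency of Ascending Combinatorial Clock Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how efficient a combinatorial clock auction can be if its prices never fall. Such an auction sees the bidders only through demand queries at anonymous item prices. The combinatorial clock auction (CCA) only raises these prices, whereas the machine learning-powered auction of Soumalias et al. (2024) also lowers them. We determine what this freedom is worth.

First, we give an ascending clock auction with polynomially many rounds and *constant* efficiency for all subadditive bidders. It achieves $(1-1/e)/2-\varepsilon$ with one copy of each item, and $1-1/e-\varepsilon$ in thick markets, where each bidder is small relative to supply. Second, for arbitrary value functions in thick markets, the same price path achieves efficiency $1/(1+\ln\rho)-\varepsilon$, where $\rho$ is the largest possible ratio of demand to supply. Third, the value $1/(1+\ln\rho)$ is *exactly optimal*. No ascending clock auction beats it, whatever its learning algorithm, prior and number of rounds, even when linear clearing prices exist. For fixed $\rho$ and $m$ items, this remains true if prices may be lowered arbitrarily in $o(\log m/\log\log m)$ rounds, while $O(\log m)$ such rounds suffice for nearly full efficiency.

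## 1 Introduction

*Combinatorial auctions (CAs)* sell many items at once to bidders whose values are not additive. A bidder cannot report a value for each of exponentially many bundles, so large CAs are run iteratively. A standard format for spectrum sales is the *combinatorial clock auction (CCA)* (Ausubel, Cramton, and Milgrom 2006). In each round of its clock phase, the auctioneer posts one price per item, every bidder names a favourite bundle, and the prices of over-demanded items go up. No price ever goes down.

For gross substitutes, ascending prices suffice for efficiency (Kelso and Crawford 1982; Gul and Stacchetti 2000). Outside that class, raising one price can destroy the demand for other items, which are then left with prices that are too high. The bundles needed for an efficient allocation may never receive a bid. A designer therefore needs to know how much of the resulting loss a better price update rule can remove, and how much is caused by monotonicity itself.

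### 1.1 Learning and Monotone Prices

Soumalias et al. (2024) make this question concrete. Their auction, ML-CCA, fits a neural network to each bidder's answers and posts the prices that come closest to clearing the fitted market. It is markedly more efficient than the CCA in simulations. However, it differs from the CCA in two ways at once: it learns, and its prices can fall. Their work leaves open whether learning alone could achieve high efficiency on an ascending path.

Existing theory does not settle this. Blumrosen and Nisan (2010) showed that ascending item-price auctions may capture only a vanishing fraction of the welfare. Their result concerns general value functions and one copy of each item, where all protocols with polynomial communication also perform badly (Nisan and Segal 2006). In the two main settings where unrestricted demand queries perform well, subadditive bidders and thick markets, the cost of monotonicity was open.

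On the positive side, Bousquet et al. (2016) proved that a variant of the CCA has efficiency $\Omega(1/(k^2\log n\log^2 m))$ when $n$ bidders bid on at most $k$ of $m$ items. Fu, Kleinberg, and Lavi (2012) obtained efficiency $1/2$ for submodular bidders with a different kind of query, which asks a bidder what she would add to her provisional holdings. For ordinary demand queries at ascending anonymous item prices, we know of no earlier constant guarantee, even for submodular bidders.

### 1.2 Our Contributions

The efficiency bounds below hold up to an arbitrarily small $\varepsilon$.

1. We introduce a deterministic ascending price rule that uses only aggregate demand (Section 3). Its number of rounds is nearly linear in the competition ratio $\rho\le n$ and logarithmic in $m$.
2. For subadditive bidders, this rule achieves efficiency $1-1/e$ in thick markets and $(1-1/e)/2$ with one copy of each item (Theorem 2, Corollary 1). In the latter case, no protocol with polynomial communication can guarantee a constant above $1/2$ (Dobzinski, Nisan, and Schapira 2010).
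3. For arbitrary value functions, the same rule achieves efficiency $1/(1+\ln\rho)$ in thick markets. It achieves $\Omega(1/(k\log n))$ in the setting of Bousquet et al. (Theorem 1, Corollary 1).
4. We prove that $1/(1+\ln\rho)$ is optimal among all ascending clock auctions, and even among those that lower prices in $o(\log m/\log\log m)$ rounds (Theorem 3). This number of rounds is tight up to the factor $\log\log m$ (Proposition 1).

Thus the falling prices of ML-CCA are necessary for any guarantee of near-efficiency.

### 1.3 Further Related Work

Unrestricted demand queries can solve the linear programming relaxation of the allocation problem (Nisan and Segal 2006), and Feige (2009) showed how to round its solutions for subadditive bidders. Feldman, Gravin, and Lucier (2015) showed that allocating the demands at a single price vector can lose a factor $\Omega(\sqrt m)$ for submodular bidders. Our auction combines bids from many rounds. Posted-price mechanisms have stronger incentive properties than ours. For subadditive bidders, Dütting, Kesselheim, and Lucier (2020) obtain ratio $O(\log\log m)$ with known independent priors, and Assadi, Kesselheim, and Singla (2021) obtain $O((\log\log m)^3)$ without priors.

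Our price directions come from multiplicative weights (Plotkin, Shmoys, and Tardos 1995), in a form adapted from the fixed-share update of Herbster and Warmuth (1998). Reserving an item for its latest bids resembles online allocation with free disposal (Feldman et al. 2009). Nested sets are a standard source of logarithmic lower bounds in online covering (Buchbinder and Naor 2009). In our setting all bidders are present from the start, so information must be hidden by their own preferences.

### 1.4 Practical Considerations and Incentives

Like Soumalias et al. and Bousquet et al., we assume that bidders answer truthfully, and we do not claim strategyproofness. Our results are worst-case guarantees, with no experiments and no attempt to optimize the number of rounds. The lower bound covers the clock phase, including *raised clock bids* (reports of true values for the bundles demanded). It does not cover supplementary bids on bundles that were never demanded.

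## 2 Preliminaries

### 2.1 Formal Model for Clock Auctions

There are $n$ bidders and $m$ items. Item $j$ has $c_j$ copies, of which one bidder may acquire at most $d_j\le c_j$. The bundle space is $\mathcal X=\prod_j\{0,\dots,d_j\}$. Bidder $i$ has a monotone value function $v_i:\mathcal X\to\mathbb R_{\ge0}$ with $v_i(0)=0$. An allocation $a\in\mathcal X^n$ is feasible if $\sum_i a_i\le c$. Its *efficiency* is its welfare $\sum_iv_i(a_i)$ divided by the largest feasible welfare. Throughout, $\varepsilon\in(0,1/10]$.

**Definition 1 (Competition Ratio and Thickness).** The *competition ratio* is $\rho=\max_j nd_j/c_j$, and the *thickness* is $B=\min_jc_j/d_j$. The market is *thick* if $B\ge14\varepsilon^{-2}\ln(m/\varepsilon)$.

We assume $\rho\ge1$, since otherwise every allocation is feasible. We call $v_i$ *subadditive* if $v_i(x+x')\le v_i(x)+v_i(x')$ whenever $x$ and $x'$ have disjoint supports. When all $d_j=1$, this is the usual notion. It then includes submodular and XOS functions (maxima of additive functions).

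**Definition 2 (Clock Auction).** In each round, a *clock auction* posts a vector $p\in\mathbb R^m_{\ge0}$, and each bidder $i$ answers with a maximizer of $v_i(x)-\langle p,x\rangle$ over $\mathcal X$. After finitely many rounds, the auction outputs a feasible allocation. All its decisions may be arbitrary randomized functions of the history. A *cut* is a round in which some price is lower than in the preceding round. An auction without cuts is *ascending*.

Prices $p$ are *linear clearing prices* if some feasible allocation gives every bidder a utility-maximizing bundle at $p$ and sells all copies with a positive price. Such an allocation is efficient.

### 2.2 Fractional Allocations

A *fractional allocation* gives each bidder a random bundle $X_i$, subject to $\sum_i\mathbb E[X_i]\le c$. Its value is $\sum_i\mathbb E[v_i(X_i)]$. The largest such value, $V^*$, is at least the optimal welfare. We assume a known number $V_0>0$ with $V_0\le V^*\le HV_0$. For integer values that are not all zero, one can take $V_0=1$.

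Define the total indirect utility and the indirect revenue as
$$G(p)=\sum_iU_i(p),\quad\text{where } U_i(p)=\max_{x\in\mathcal X}\{v_i(x)-\langle p,x\rangle\},\qquad R(p)=\langle p,c\rangle .$$
We will use two elementary bounds:
$$V^*\le R(p)+G(p)\ \text{ for all }p\ge0,\qquad \sum_iv_i(d)\le\rho V^*. \tag{1}$$
The first follows by taking expectations in $v_i(X_i)\le U_i(p)+\langle p,X_i\rangle$. For the second, give each bidder the bundle $d$ with probability $1/\rho$.

**Lemma 1 (Rounding).** *Without access to the value functions, a fractional allocation of value $V$ can be turned into a random feasible allocation with expected welfare at least*

- *(a) $(1-2\varepsilon)V$, if the market is thick;*
- *(b) $V/2$ for subadditive bidders and $(1-1/e)V$ for XOS bidders, if all $d_j=1$;*
- *(c) $V/(4k)$, if all $c_j=1$ and all bundles used have at most $k$ items.*

*Proof.* These are known rounding results. See Appendix A. ∎

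## 3 Ascending Demand Query Generation

Our price rule runs in $T$ stages. Each stage raises prices in one direction $w$ until the $w$-weighted ratio of demand to supply is at most a threshold, and then records the current bids. The threshold falls from $\rho$ to about $1$. Between stages, the direction shifts towards the items that remain heavily demanded.

Let $T$ be the least positive integer with $\varepsilon^2T\ge\rho\ln(m(T+1))$. Then $\rho/T\le\varepsilon^2$. Set
$$\eta=\varepsilon/\rho,\qquad \theta_1=\rho,\qquad\theta_t=\min\{\rho,\;T/(t-1)\}\quad(t\ge2).$$

> **Algorithm 1: AscendingClock**
>
> Set $p_j\leftarrow\varepsilon V_0/(mc_j)$ and $y_j\leftarrow1$ for all $j$. For $t=1,\dots,T$:
>
> 1. Set $w\leftarrow y/\sum_jy_j$.
> 2. Set $\Delta\leftarrow\varepsilon R(p)/T$, and then $p_j\leftarrow p_j+\Delta w_j/c_j$ for all $j$.
> 3. Post $p$, receive the answers $x_i$, and compute the *loads* $z_j=\sum_ix_{ij}/c_j$.
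> 4. If $\langle w,z\rangle>\theta_t$, return to Step 2.
> 5. Record $(p^t,x^t,z^t)\leftarrow(p,x,z)$.
> 6. Set $y_j\leftarrow1+y_j(1+\eta z_j)/(1+\eta\theta_t)$ for all $j$.

Write $G_t=G(p^t)$ and $\bar G=\frac1T\sum_{t=1}^TG_t$. The next two lemmas hold for arbitrary value functions and arbitrary tie-breaking.

**Lemma 2 (Average Utility).** *Algorithm 1 stops after $O\big(\rho\,\varepsilon^{-3}\log(m\rho/\varepsilon)\log(\rho H/\varepsilon)\big)$ rounds, and $\bar G\ge(1-2\varepsilon)V^*$.*

**Lemma 3 (Interval Loads).** *Let $\mu=(1+\varepsilon)(1+2\varepsilon)$. For every item $j$,*
$$\frac1T\sum_{t=1}^Tz_j^t\le\mu(1+\ln\rho),\qquad\text{and}\qquad\frac1T\sum_{t=s}^uz_j^t\le\mu\quad\text{whenever }1\le s\le u\le\min\{es,T\}.$$

*Proof.* Appendix B proves both lemmas. For intuition, use the continuous time $\tau=t/T$. Prices rise substantially only while the weighted load exceeds $1/\tau$, so $dR\le-\tau\,dG$. Integrating by parts shows that the final value of $R+G$ is at most $\int_0^1G\,d\tau$, and (1) gives Lemma 2. The weight update keeps each item's load below $\min\{\rho,1/\tau\}$ on average over every interval. This function has integral $1+\ln\rho$ on $[0,1]$ and at most $1$ on $[\tau,e\tau]$. ∎

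## 4 Allocation from Clock Bids

By Lemma 2, a uniformly random recorded bid for each bidder has enough value. By Lemma 3, these bids exceed supply by a factor of at most about $1+\ln\rho$. Scaling them down gives our first guarantee.

**Theorem 1 (Arbitrary Value Functions).** *For each $t$, give bidder $i$ her bid $x_i^t$ with probability $1/\big((1+4\varepsilon)(1+\ln\rho)T\big)$, and otherwise give her nothing. This is a fractional allocation of value at least $(1-6\varepsilon)V^*/(1+\ln\rho)$.*

*Proof.* Feasibility follows from Lemma 3 and $\mu\le1+4\varepsilon$. The value bound follows from $\sum_iv_i(x_i^t)\ge G_t$ and Lemma 2. ∎

For subadditive bidders we remove the excess item by item, keeping only the latest bids on each item.

**Definition 3 (Trimmed Bids).** Let $\Lambda_j(t)=\frac1T\sum_{u=t}^Tz_j^u$, with $\Lambda_j(T+1)=0$. Item $j$ is *kept* at stage $t$ if $\Lambda_j(t+1)\le\mu$. The *trimmed bid* $\hat x_i^t$ agrees with $x_i^t$ on the items kept at stage $t$ and is zero elsewhere.

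**Theorem 2 (Subadditive Value Functions).** *For each $t$, give bidder $i$ the bundle $\hat x_i^t$ with probability $1/((1+4\varepsilon)T)$, and otherwise give her nothing. This is a fractional allocation. If all bidders are subadditive, its value is at least $(1-6\varepsilon)(1-1/e)V^*$.*

*Proof.* The full proof is in Appendix C. The main idea is that a bidder could still have demanded the discarded part of her stage-$t$ bid at stage $\lceil et\rceil$. Its value is therefore at most her utility at that later stage plus its price there. Summed over all bids, the utility terms cost a fraction $1/e$ of $\bar G$. The price increases on the discarded parts are covered by the prices of the kept parts. ∎

Combining the two theorems with Lemma 1 gives complete auctions.

**Corollary 1 (Efficiency).** *Algorithm 1, followed by rounding, is an ascending clock auction with the following expected efficiency.*

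| Market | Bidders | Efficiency at least |
|---|---|---|
| thick | arbitrary | $(1-8\varepsilon)/(1+\ln\rho)$ |
| thick | subadditive | $(1-8\varepsilon)(1-1/e)$ |
| all $d_j=1$ | subadditive | $(1-6\varepsilon)(1-1/e)/2$ |
| all $d_j=1$ | XOS | $(1-6\varepsilon)(1-1/e)^2$ |
| all $c_j=1$ | bids of at most $k$ items | $(1-6\varepsilon)/(4k(1+\ln n))$ |

**Remark 1 (Winner Determination).** In the first and last rows, each winner receives exactly a bundle she bid on. If bidders submit raised clock bids, the usual winner determination problem of the CCA therefore achieves these bounds deterministically. In the other rows, the auctioneer must be allowed to split bids.

## 5 The Limits of Monotone Prices

We now show that Theorem 1 cannot be improved, even by an auction that knows the distribution of the value functions and may restart its clock several times.

**Theorem 3 (Optimality).** *Let $\rho>1$ be rational and let $\varepsilon>0$ be sufficiently small. There is a constant $C=C(\rho,\varepsilon)$ such that the following holds whenever $K\ge0$ and $\ln m\ge C(K+1)\ln(K+2)$. For arbitrarily large $B$, there are a market with $m$ items, competition ratio $\rho$ and thickness $B$, a distribution over value profiles, and a fixed tie-breaking rule such that*

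1. *every profile in the support has linear clearing prices, and*
2. *every clock auction with at most $K$ cuts has expected efficiency at most $(1+5\varepsilon)/(1+\ln\rho)$.*

*Proof.* The full proof is in Appendix D. We sketch the case $K=0$. Draw a rapidly shrinking random chain of item sets $S_0\supset S_1\supset\cdots$. Every bidder has a sequence of *decoy* bids. The $k$-th asks for $q_k$ copies of each item in $S_k$ and has value $q_k$, where $q_k$ decreases from the cap $d$ to about $d/\rho$. All decoys compete for the last set of the chain, so together they yield welfare at most $Bd$.

To move the bidders past decoy $k$, the auctioneer must put a total price of $1-q_{k+1}/q_k$ on $S_k$. She does not yet know $S_{k+1}$, so almost all of this price lands outside it and stays there. These amounts add up to about $1+\ln\rho$. They hide a further bundle, with about $d/\rho$ copies of every item and value just below $(1+\ln\rho)d/\rho$, that all bidders could receive at once.

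For $K>0$ we continue the chain with $K$ further families of decoys. Each family is hidden by the prices needed to explore the preceding one. ∎

A small change to the construction shows that monotonicity also has a cost for subadditive bidders.

**Corollary 2 (Subadditive Bidders).** *No ascending clock auction guarantees efficiency $0.783$ for subadditive bidders, even in markets of arbitrarily large thickness.*

*Proof.* See Appendix D.4. ∎

Finally, a logarithmic number of cuts removes the loss. The auction is standard multiplicative weights with the price decreases postponed and batched.

**Proposition 1 (Logarithmically Many Cuts).** *Given $V_0$ and $H$, there is a clock auction with $O(\varepsilon^{-2}\log(3\rho mH))$ cuts that has expected efficiency at least $1-7\varepsilon$ in thick markets, for arbitrary value functions.*

*Proof.* See Appendix E. ∎

The instances of Theorem 3 have $H=1$. Hence, for fixed $\rho$ and $\varepsilon$ and polynomially bounded $H$, the best possible efficiency in thick markets stays at $1/(1+\ln\rho)$ for $o(\log m/\log\log m)$ cuts and reaches $1-O(\varepsilon)$ with $O(\log m)$ cuts.

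## 6 Conclusion

A single ascending price rule has constant efficiency for all subadditive bidders, and it is optimal among ascending rules for arbitrary bidders in thick markets. With complements, its logarithmic loss is caused by monotonicity and cannot be removed by better learning. The exact constant for subadditive bidders remains open: in thick markets it lies between $1-1/e\approx0.632$ and $0.783$. We also leave open the $\log\log m$ gap in the number of cuts, and whether similar guarantees hold under strategic bidding.

# Appendix

## A Proof of Lemma 1

**(a)** We use randomized rounding (Raghavan and Thompson 1987). Independently, each bidder draws $X_i$ with probability $1-\varepsilon$ and the empty bundle otherwise. If the draws are jointly feasible we allocate them, and otherwise we allocate nothing.

Condition on the draw of bidder $i$, and put $B_j=c_j/d_j\ge B$. The other bidders' use of item $j$, divided by $d_j$, is a sum of independent $[0,1]$-valued variables with mean at most $(1-\varepsilon)B_j$. Item $j$ is oversold only if this sum exceeds $B_j-1\ge(1+\varepsilon/2)(1-\varepsilon)B_j$. By the Chernoff bound, this has probability at most $\exp(-\varepsilon^2(1-\varepsilon)B/12)\le\varepsilon/m$. So bidder $i$ keeps her draw with probability at least $1-\varepsilon$.

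**(b)** For $c_j=1$, these are the two main results of Feige (2009). His rounding procedures apply to any fractional allocation and do not consult the value functions. For larger $c_j$, treat the copies as distinct items and let each random bundle use a uniformly random copy of each of its items. The value of a set of copies is the value of the set of items they represent. This preserves subadditivity and the XOS property.

**(c)** Independently, each bidder draws $X_i$ with probability $1/(2k)$ and keeps it if it meets no other draw. Each of her at most $k$ items is drawn by someone else with probability at most $1/(2k)$. So she keeps her draw with probability at least $1/2$. ∎

## B Analysis of the Price Path

### B.1 Proof of Lemma 2

Consider a round that moves the prices from $p$ to $p'$ and receives the answers $x_i$. Then $R(p')-R(p)=\Delta$. Also,
$$U_i(p)\ge v_i(x_i)-\langle p,x_i\rangle=U_i(p')+\langle p'-p,x_i\rangle .$$
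Summing over the bidders gives $G(p)-G(p')\ge\Delta\langle w,z\rangle$.

Suppose the round belongs to stage $t$ and does not end it. Then $\rho\ge\langle w,z\rangle>\theta_t$. Hence $t\ge2$, $\theta_t=T/(t-1)$, and
$$\Delta\le\frac{t-1}{T}\big(G(p)-G(p')\big).$$
Since $G\ge0$ and $\Delta\ge\varepsilon^2V_0/T$, every stage ends. Each of the $T$ rounds that end a stage has $\Delta\le\varepsilon R(p^T)/T$. As $G$ is nonincreasing along the price path, summing over all rounds yields
$$R(p^T)\le\varepsilon V_0+\varepsilon R(p^T)+\sum_{t=2}^T\frac{t-1}T(G_{t-1}-G_t)=\varepsilon V_0+\varepsilon R(p^T)+\bar G-G_T. \tag{2}$$
By (1), it follows that
$$\bar G\ge(1-\varepsilon)\big(R(p^T)+G_T\big)-\varepsilon V_0\ge(1-2\varepsilon)V^*.$$

By (1) we also have $\bar G\le\rho V^*$, so (2) gives $R(p^T)\le2\rho HV_0$. The quantity $R$ starts at $\varepsilon V_0$ and is multiplied by $1+\varepsilon/T$ in every round. There are therefore $O((T/\varepsilon)\log(\rho H/\varepsilon))$ rounds, where $T=O(\rho\varepsilon^{-2}\log(m\rho/\varepsilon))$. ∎

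### B.2 Proof of Lemma 3

Let $y^t$ and $w^t$ be the weights and the direction used in stage $t$. Since $\langle w^t,z^t\rangle\le\theta_t$,
$$\sum_jy_j^{t+1}=m+\frac{1+\eta\langle w^t,z^t\rangle}{1+\eta\theta_t}\sum_jy_j^t\le m+\sum_jy_j^t.$$
Thus all weights lie between $1$ and $m(T+1)$. For any $s\le u$,
$$\prod_{t=s}^u\frac{1+\eta z_j^t}{1+\eta\theta_t}\le \frac{y_j^{u+1}}{y_j^s}\le m(T+1).$$
Take logarithms, and use $x/(1+\varepsilon)\le\ln(1+x)\le x$ for $x\in[0,\varepsilon]$ together with $\ln(m(T+1))\le\varepsilon\eta T$. This gives
$$\frac1T\sum_{t=s}^uz_j^t\le(1+\varepsilon)\Big(\varepsilon+\frac1T\sum_{t=s}^u\theta_t\Big). \tag{3}$$
The thresholds satisfy
$$\frac1T\sum_{t=1}^T\theta_t\le\frac\rho T+\int_0^1\min\{\rho,1/\tau\}\,d\tau\le\varepsilon+1+\ln\rho,$$
and, for $u\le es$,
$$\frac1T\sum_{t=s}^u\theta_t\le\frac{2\rho}T+\sum_{t=s+2}^u\frac1{t-1}\le\varepsilon+\ln\frac us\le\varepsilon+1.$$
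Substituting these bounds into (3) proves both claims. ∎

## C Proof of Theorem 2

**Feasibility.** Since $\Lambda_j$ is nonincreasing, item $j$ is kept exactly at the stages $t\ge t_j$, for some $t_j\le T$. By Definition 3,
$$\Lambda_j(t_j)\le\mu+\rho/T\le1+4\varepsilon,\qquad\text{and}\qquad\Lambda_j(t_j)>\mu\ \text{ if }t_j>1. \tag{4}$$
The first inequality shows that the lotteries form a fractional allocation.

**The value of one trimmed bid.** Write $t^+=\lceil et\rceil$ and $\check x_i^t=x_i^t-\hat x_i^t$. Suppose first that $t^+\le T$. Subadditivity and the definition of $U_i$ give
$$
\begin{aligned}
v_i(\hat x_i^t)&\ge v_i(x_i^t)-v_i(\check x_i^t)\\
&\ge U_i(p^t)+\langle p^t,x_i^t\rangle-U_i(p^{t^+})-\langle p^{t^+},\check x_i^t\rangle\\
&=U_i(p^t)-U_i(p^{t^+})+\langle p^t,\hat x_i^t\rangle-\langle p^{t^+}-p^t,\check x_i^t\rangle .
\end{aligned}
$$
If $t^+>T$, then Lemma 3 gives $\Lambda_j(t+1)\le\mu$ for every $j$. In that case nothing is trimmed, and $v_i(\hat x_i^t)=U_i(p^t)+\langle p^t,\hat x_i^t\rangle$.

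Set $G_u=0$ for $u>T$. Summing over $i$ and $t$, we obtain
$$\frac1T\sum_{t,i}v_i(\hat x_i^t)\ge\frac1T\sum_{t=1}^T(G_t-G_{t^+})+\sum_jc_jE_j, \tag{5}$$
where
$$E_j=\frac1T\sum_{t\ge t_j}z_j^tp_j^t-\frac1T\sum_{t<t_j}z_j^t\big(p_j^{t^+}-p_j^t\big).$$

**The price terms.** We claim that $E_j\ge0$. Put $p^0=0$ and expand $E_j$ in the nonnegative increments $p_j^u-p_j^{u-1}$ for $u=1,\dots,T$. The coefficient of the $u$-th increment is
$$\Lambda_j(\max\{u,t_j\})-\frac1T\sum_{t\in I_u,\;t<t_j}z_j^t, \tag{6}$$
where
$$I_u=\{t:t<u\le t^+\}=\{t:(u-1)/e<t\le u-1\}.$$
By Lemma 3, $\frac1T\sum_{t\in I_u}z_j^t\le\mu$. If the sum in (6) is empty, the coefficient is nonnegative. Otherwise $t_j>1$, so $\Lambda_j(t_j)>\mu$ by (4). There are two cases.

- If $u\le t_j$, the first term of (6) exceeds $\mu$ and the subtracted term is at most $\mu$.
- If $u>t_j$, the interval $I_u$ also contains $t_j,\dots,u-1$. The subtracted term is then at most $\mu-\big(\Lambda_j(t_j)-\Lambda_j(u)\big)<\Lambda_j(u)$.

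In both cases (6) is nonnegative, which proves the claim.

**The utility terms.** The function $g(s)=G_{\lceil s\rceil}$ is nonnegative and nonincreasing on $(0,\infty)$. Hence
$$\sum_{t\ge1}G_{t^+}=\sum_{t\ge1}g(et)\le\int_0^\infty g(es)\,ds=\frac1e\sum_{t=1}^TG_t.$$
The left side of (5) is thus at least $(1-1/e)\bar G$. Dividing by $1+4\varepsilon$ and applying Lemma 2 completes the proof. ∎

## D The Limits of Monotone Prices: Proofs

We first construct the hard instances. We then show that, with high probability, the bidders' answers can be produced without knowing the bundles of the efficient allocation.

### D.1 The Hard Instances

**Parameters.** Let $\varepsilon\le1/10$ satisfy $(1-\varepsilon)^3(1+\ln\rho)\ge1$, and put $\kappa=\lceil\rho/\varepsilon\rceil$. Choose an integer $d$ such that $q=d(\kappa-\rho)/(\rho(\kappa-1))$ is an integer with $q\ge1/\varepsilon$. Then
$$q+\frac{d-q}\kappa=\frac d\rho,\qquad(1-\varepsilon)\frac d\rho\le q\le\frac d\rho. \tag{7}$$
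Fix integers $d=q_0>q_1>\dots>q_{L-1}=q$ whose consecutive ratios are at most $1+\varepsilon$, and put $q_L=0$. Let $\gamma_k=1-q_{k+1}/q_k$ and $\Gamma=\sum_{k=0}^{L-1}\gamma_k$. We have $\gamma_{L-1}=1$, and $\gamma_k\ge\ln(q_k/q_{k+1})/(1+\varepsilon)$ for $k<L-1$. Therefore
$$\Gamma\ge(1-\varepsilon)(1+\ln\rho),\qquad q\Gamma\le\sum_kq_k\gamma_k=d. \tag{8}$$
Finally, set
$$\xi=\frac{\varepsilon q}{K+1},\qquad\zeta=\frac{\xi}{2Ld},\qquad h=\Big\lceil\frac{2(K+1)L\rho}{\varepsilon\zeta}\Big\rceil .$$

**Items.** A *group* is a string $g\in\{1,\dots,h\}^{(K+1)L}$. It consists of the $\kappa$ items $(g,b)$ with $b\in\mathbb Z_\kappa$. Every item has cap $d$ and capacity $Bd$. Here $B$ is any positive integer for which the number of bidders $n=\rho B$ is a multiple of $\kappa$.

For fixed $\rho$ and $\varepsilon$ we have $h=O((K+1)^2)$, so the logarithm of the number of items is at most $C(K+1)\ln(K+2)$. Any larger $m$ is reached by adding items that appear in no bid. For a set $S$ of groups, $p(S)$ denotes the sum of the prices of all items in these groups.

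**Value functions.** Draw a group $\sigma$ and a shift $\beta\in\mathbb Z_\kappa$ uniformly and independently. For $0\le r\le K$ and $0\le k\le L$, let $S_{r,k}$ be the set of groups that agree with $\sigma$ in their first $rL+k$ symbols. For $k<L$, let $D_{r,k}=S_{r,k}\setminus S_{r,k+1}$. The sets $D_{r,k}$ are pairwise disjoint. Bidder $i$ has the following bids.

- *Decoy $(r,k)$*, for $0\le r\le K$ and $0\le k<L$, has value $q_k-r\xi$. It contains $q_k$ copies of each item in $S_{r,k}$. For all $r'<r$ and $k\le k'<L$, it also contains $q_{k'}$ copies of each item in $D_{r',k'}$.
- Her *target* has value $q\Gamma-(K+1)\xi=q(\Gamma-\varepsilon)$. In every group $g$, it contains $d$ copies of the item $(g,i+\beta)$ and $q$ copies of each other item.

The value $v_i(x)$ is the largest value of one of her bids contained in $x$, or $0$ if there is none. At any prices, one of these bids or the empty bundle maximizes her utility. She answers with the first maximizer in a fixed order of their labels.

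**Lemma 4.** *Every such profile has linear clearing prices. Its optimal welfare is $nq(\Gamma-\varepsilon)\ge(1-\varepsilon)^3(1+\ln\rho)Bd$. If a random feasible allocation $a$ is such that $(a,\sigma)$ is independent of $\beta$, then its expected welfare is at most $Bd$.*

*Proof.* By (7), the targets together use exactly $nd/\rho=Bd$ copies of every item in every group. The stated inequality follows from (7), (8) and $\Gamma\ge1$. In particular, each target has value at least $d/\rho$.

Put price $1/\kappa$ on each item of group $\sigma$ and price $0$ elsewhere. Every decoy then has utility at most $0$, and every target costs $d/\rho$. So these prices clear the market with the allocation of targets, which is therefore efficient.

Every bid of bidder $i$ has value at most the number of copies of $(\sigma,i+\beta)$ that it contains. For the target, this is the second part of (8). Hence $v_i(a_i)\le a_{i,(\sigma,i+\beta)}$. Averaging over $\beta$ bounds the expected welfare by $\mathbb E\big[\frac1\kappa\sum_b\sum_ia_{i,(\sigma,b)}\big]\le Bd$. ∎

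### D.2 Simulating the Bidders

For $0\le r\le K+1$ and $0\le k\le L$, define
$$F_k^r(p)=q_k-\sum_{k'=k}^{L-1}q_{k'}\sum_{r'<r}p(D_{r',k'}).$$
Then $F^r_L=0$, and $F_k^r$ is nonincreasing in $r$. The utility of decoy $(r,k)$ is $u_k^r(p)-r\xi$, where
$$u_k^r(p)=F_k^r(p)-q_k\,p(S_{r,k}).$$

Fix an auction with at most $K$ cuts. By truncating it, which changes its expected efficiency arbitrarily little, we may assume that its number of rounds is bounded. We may also assume that it makes at most $K$ cuts and outputs a feasible allocation whatever answers it receives. The cuts divide its rounds into *sweeps* $r=0,1,\dots$, and prices ascend within each sweep.

We run the auction against a simulator that reads the symbols of $\sigma$ one at a time and never reads $\beta$. In *state* $(r,\ell)$, the auction is in sweep $r$ and the simulator has read $rL+\ell$ symbols. At the start of sweep $r$, it reads on until it is in state $(r,0)$. It handles a posted vector $p$ as follows.

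1. While $\ell<L$ and $u_\ell^r(p)\le\max_{\ell<k\le L}F_k^r(p)$, read one more symbol and increase $\ell$.
2. Call decoy $(r',k)$ *visible* if $r'<r$, or if $r'=r$ and $k\le\ell$. Answer for every bidder with the first utility maximizer among the visible decoys and the empty bundle.

Both steps use only symbols that have been read. We call the other decoys and all targets *hidden*.

Each state $(r,\ell)$ with $\ell<L$ has at most two *critical vectors*. One is the last vector answered in this state. The other is the vector at which Step 1 leaves this state. The run is *good* if every critical vector $p$ of every such state satisfies
$$p(S_{r,\ell+1})\le\zeta\,p(S_{r,\ell}). \tag{9}$$

**Lemma 5.** *The run is good with probability at least $1-\varepsilon/\rho$.*

*Proof.* The critical vectors of $(r,\ell)$, and whether they exist, are determined by the auction's randomness and the first $rL+\ell$ symbols. Given these, the next symbol is uniform, so $p(S_{r,\ell+1})$ has expectation $p(S_{r,\ell})/h$. By Markov's inequality, (9) fails with probability at most $1/(\zeta h)$. A union bound over at most $2(K+1)L$ vectors finishes the proof. ∎

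**Lemma 6.** *In a good run, whenever the simulator answers, every hidden bid either has strictly smaller utility than some visible decoy or has utility at most $-\xi/2$.*

*Proof.* Suppose that $p$ is answered in state $(r,\ell)$. Write
$$\Pi_k=\sum_{r'\le r}p(D_{r',k}),\qquad F_k=F_k^{r+1}(p)=q_k-\sum_{k'=k}^{L-1}q_{k'}\Pi_{k'},\qquad\Phi=\max_{0\le k\le L}F_k.$$

*Step 1: the hidden bids.* A decoy $(r,k)$ with $k>\ell$ has utility at most $F_k^r(p)-r\xi$. Since the simulator's loop has stopped, this is strictly less than the utility of the visible decoy $(r,\ell)$.

We claim that every other hidden bid has utility at most $\Phi-(r+1)\xi$. For a decoy $(r',k)$ with $r'>r$, this holds because $u_k^{r'}(p)\le F_k^{r'}(p)\le F_k$. A target costs at least $q\sum_k\Pi_k$. Since $F_k-F_{k+1}=q_k(\gamma_k-\Pi_k)$,
$$q\Gamma-q\sum_{k=0}^{L-1}\Pi_k=\sum_{k=0}^{L-1}\frac q{q_k}(F_k-F_{k+1})=\frac q{q_0}F_0+\sum_{k=1}^{L-1}\Big(\frac q{q_k}-\frac q{q_{k-1}}\Big)F_k\le\Phi .$$
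The last step holds because the coefficients are nonnegative and sum to $1$. So the target has utility at most $\Phi-(K+1)\xi$, and the claim follows.

*Step 2: the states already passed.* Let $k<\ell$. The simulator left state $(r,k)$ at a critical vector $\tilde p$ of the current sweep, so $\tilde p\le p$. By the loop condition, some $k''>k$ satisfies
$$q_k-q_{k''}\le q_k\,\tilde p(S_{r,k})+\sum_{k'=k}^{k''-1}q_{k'}\sum_{r'<r}\tilde p(D_{r',k'}).$$
By (9), $(1-\zeta)\tilde p(S_{r,k})\le\tilde p(D_{r,k})$. Multiplying the last display by $1-\zeta$ and using $\tilde p\le p$, we get
$$(1-\zeta)(q_k-q_{k''})\le\sum_{k'=k}^{k''-1}q_{k'}\Pi_{k'}.$$
Thus $F_k\le F_{k''}+\zeta d$. Applying this at most $\ell$ times gives
$$\Phi\le\max_{k\ge\ell}F_k+\ell\zeta d. \tag{10}$$

*Step 3: the current state.* If $\ell=L$, then (10) gives $\Phi\le L\zeta d=\xi/2$. By Step 1, every hidden bid has utility at most $-\xi/2$.

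Now let $\ell<L$. Every vector $p'$ answered in this state has $u^r_\ell(p')>F_L^r=0$, and hence $p'(S_{r,\ell})<1$. The last such vector is critical and is at least $p$. So (9) gives $p(S_{r,\ell+1})\le\zeta$, and therefore
$$F_\ell\le F_\ell^r(p)-q_\ell\,p(D_{r,\ell})=u_\ell^r(p)+q_\ell\,p(S_{r,\ell+1})\le u_\ell^r(p)+\zeta d.$$
For $k>\ell$ we have $F_k\le F_k^r(p)<u_\ell^r(p)$. By (10), $\Phi\le u_\ell^r(p)+\xi/2$. Hence $\Phi-(r+1)\xi$ is strictly less than the utility $u_\ell^r(p)-r\xi$ of the visible decoy $(r,\ell)$. Together with Step 1, this proves the lemma. ∎

### D.3 Proof of Theorem 3

Run the auction, with the same randomness, against the simulator and against the true bidders. If the simulated run is good, Lemma 6 shows that no hidden bid is ever a utility maximizer. By induction on the rounds, the two runs then have the same answers and the same output.

The simulated run does not depend on $\beta$, so its output has expected welfare at most $Bd$ by Lemma 4. By Lemmas 4 and 5, the expected efficiency of the true run is at most
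$$\frac1{(1-\varepsilon)^3(1+\ln\rho)}+\frac\varepsilon\rho\le\frac{1+5\varepsilon}{1+\ln\rho}.$$
Linear clearing prices exist by Lemma 4. The simulator also knows the value of every bundle it answers with, so the bound continues to hold with raised clock bids. ∎

### D.4 Proof of Corollary 2

Multiply $d$ and all $q_k$ by a common integer, so that $q>1+2d/\xi$. This is possible because $d/\xi$ does not change. Replace $v_i(x)$ by $v_i(x)+d$ for all $x\ne0$. All nonempty bundles now have values in $[d,2d]$, so the bidders are subadditive. Equivalently, every bid gains $d$ in value, and each single copy of an item becomes a bid of value $d$.

Let the simulator keep its first step, and let it answer with the best of the visible decoys, the single copies and the empty bundle under the new values. Lemmas 5 and 6 hold as before, with utilities measured by the old values.

Consider a hidden bid with old value $\nu\le d$ and price $P$. If a visible decoy was strictly better, it still is. Otherwise $P\ge\nu+\xi/2$ by Lemma 6, which implies $P(1-1/q)>\nu$ by the choice of $q$. The bid contains at least $q$ copies, so its cheapest single copy has new utility at least $d-P/q>d+\nu-P$. Again no hidden bid is demanded in a good run.

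The change adds at most $nd=\rho Bd$ to the welfare of any allocation, and exactly this amount to the allocation of targets. So the expected efficiency is at most
$$\frac{\rho+1}{\rho+(1-\varepsilon)^3(1+\ln\rho)}+\frac\varepsilon\rho .$$
For $\rho=7/2$ and small $\varepsilon$, this is less than $0.783$. ∎

## E Proof of Proposition 1

Let $\eta=\varepsilon/\rho$ and $T=\lceil\rho\varepsilon^{-2}\ln(3\rho mH)\rceil$, and start from $y_j^1=V_0/m$. In round $t=1,\dots,T$, post the prices $p^t$, observe the loads $z^t$ and update $y$, where
$$p_j^t=\frac{\phi_ty_j^t}{c_j},\qquad\phi_t=(1+\eta)^{(t-1)\bmod\lceil\rho\rceil}\in[1,e^\varepsilon],\qquad y_j^{t+1}=y_j^t\,\frac{1+\eta z_j^t}{1+\eta}.$$
Prices can fall only when $\phi_t$ returns to $1$, so there are at most $T/\lceil\rho\rceil$ cuts.

**Value.** Let $V^t$ be the total value of the answers in round $t$. By (1),
$$V^t=G(p^t)+\phi_t\langle y^t,z^t\rangle\ge V^*+\phi_t\langle y^t,z^t-\mathbf 1\rangle .$$
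Hence
$$V^t-e^{-\varepsilon}V^*\ge\frac{V^t-V^*}{\phi_t}\ge\langle y^t,z^t-\mathbf 1\rangle=\frac{1+\eta}\eta\sum_j\big(y_j^{t+1}-y_j^t\big).$$
Summing over $t$ and using $\eta T\ge1/\varepsilon$ gives $\frac1T\sum_tV^t\ge e^{-\varepsilon}V^*-2\varepsilon V_0\ge(1-3\varepsilon)V^*$.

**Loads.** The weight $y_j$ grows only if $z_j^t>1$, and in that case $y_j^t\le\phi_ty_j^tz_j^t\le V^t\le\rho V^*$. So $y_j\le(1+\varepsilon)\rho V^*$ throughout, and $y_j^{T+1}/y_j^1\le3\rho mH$. Taking logarithms as in Appendix B.2 gives $\frac1T\sum_tz_j^t\le(1+\varepsilon)^2$.

Giving each bidder each of her answers with probability $1/((1+\varepsilon)^2T)$ is therefore a fractional allocation of value at least $(1-5\varepsilon)V^*$. Lemma 1(a) completes the proof. ∎
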